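\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\scriptstyle\blacksquare$\par\medskip}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf 1}

\title{About the accuracy of the entropic model of correspondence matrix calculation for arbitrary costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary law of the apartment exchange process with $N$ residents, $n$ districts, arbitrary finite costs and arbitrary margins. Its mean is a gravity matrix up to one resident per working district, and the balancing multipliers are the probabilities of finding a single empty apartment. The mean differs from the solution of the entropy problem by at most $1+\nu$ in a cell and by $O(\min\{\nu^2,\sqrt{\nu N}\})$ in total, where $\nu\le n$ is an effective number of districts. Both orders are attained in the worst case. For a fixed Lipschitz cost in a bounded Euclidean region, $\nu$ stays bounded even when every address is a separate district. Concentration inequalities follow. The main tool is a sharpening of Fenchel's inequality for permanents.
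\end{abstract}

\section[Correspondence Matrix Model with One Empty Apartment]{Correspondence Matrix Model with One Empty Apartment\footnote{The exchange process and the entropy problem recalled here come from \cite{GN}--\cite{GGMC}.}}

Consider a town of $N\ge2$ residents divided into $n$ districts. District $i$ has $L_i\ge1$ apartments and district $j$ has $W_j\ge1$ jobs, all of them occupied. The numbers $x_{ij}$ of residents who live in $i$ and work in $j$ form the correspondence matrix, and
\begin{equation}\label{A}
x_{ij}\ge0,\qquad \sum_j x_{ij}=L_i,\qquad \sum_i x_{ij}=W_j .
\end{equation}
The trip from $i$ to $j$ costs $c_{ij}\in\mathbb R$. Put $K_{ij}=e^{-2c_{ij}}$. In the process of Gasnikova and Nagapetyan \cite{GN}, two residents swap apartments with intensity proportional to the exponential of the total cost which they save. In the stationary regime, a placement of numbered residents into numbered apartments has probability proportional to the product of their weights $K_{ij}$. Thus on integer matrices \eqref{A}
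\begin{equation}\label{law}
P(x)=Z^{-1}\prod_{i,j}\frac{K_{ij}^{x_{ij}}}{x_{ij}!}.
\end{equation}
Everywhere below $x$ has this law and $\bar x=Ex$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ of matrices are entrywise.

In applications $x$ is replaced, after Wilson \cite{Wi}, by the solution $x^*$ of
\begin{equation}\label{EP}
\sum_{i,j}x_{ij}\ln x_{ij}+2\sum_{i,j}c_{ij}x_{ij}\to\min_{x\in\eqref{A}} .
\end{equation}
Call a matrix a \emph{gravity matrix} if for some multipliers $u_i>0$ it has the form
\begin{equation}\label{grav}
g_{ij}=W_j\,\frac{u_iK_{ij}}{\sum_{i'}u_{i'}K_{i'j}} .
\end{equation}
Then $x^*$ is the only gravity matrix with row sums $L_i$.

The classical passage from \eqref{law} to \eqref{EP} applies Stirling's formula in each of the $n^2$ cells. In \cite{GN} it leads to concentration in an $O(\sqrt m)$ neighborhood of $x^*$, for districts of size $m\gg1$ and equal costs. In a real town the costs vary widely, most cells are nearly empty, and the division into districts is a convention. We want to know how large the error of \eqref{EP} can be in that situation.

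The answer depends on how many jobs are located near a given one. Put
\[
d_{jl}=\max_{i,i'}\ln\frac{K_{ij}K_{i'l}}{K_{il}K_{i'j}},\qquad
\kappa_j=\sum_l W_l\,e^{-d_{jl}} .
\]
Here $d_{jl}$ is Hilbert's projective distance between two columns of $K$. If the costs satisfy the triangle inequality, then $d_{jl}\le2(c_{jl}+c_{lj})$. Define\footnote{The number $\kappa_j$ is an accessibility index of Hansen's type \cite{Ha}. Up to a factor $27$, the number $\nu$ equals $\sum_jW_j/\kappa_j$, the spread of the set of jobs in the sense of Willerton \cite{Wl}.}
\[
\delta_j=\min\Bigl\{\frac1{W_j},\ \frac{27}{\kappa_j}\Bigr\},\qquad \nu=\sum_jW_j\delta_j .
\]
We call $\nu$ the \emph{effective number of districts}. Since $W_j\le\kappa_j\le N$, we have $\delta_j\ge1/\kappa_j$ and $1\le\nu\le n$. If the districts can be split into $r$ groups with $d_{jl}\le1$ inside each group, then $\kappa_j$ is at least $e^{-1}$ times the number of jobs in the group of $j$. Hence
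\begin{equation}\label{cover}
\nu\le27e\,r,
\end{equation}
whatever $n$ and $N$ are.

Now build one more apartment, in any district. One apartment is then always empty. Let it take part in the exchanges as a resident with zero costs, so that placements are still weighted by the product of the $K_{ij}$.

\begin{theorem}\label{th:1}
Let $u_i$ be the stationary probability that the empty apartment of the enlarged town is in district $i$, and let $g$ be the gravity matrix \eqref{grav} with these multipliers. Then in the original town, for all $i,j$,
\begin{equation}\label{dom}
\bar x_{ij}\le(1+\delta_j)\,g_{ij}.
\end{equation}
Consequently
\begin{equation}\label{one}
\frac12\sum_i|\bar x_{ij}-g_{ij}|\le W_j\delta_j\le1,\qquad \|\bar x-g\|_1\le2\nu .
\end{equation}
Moreover, each $x_{ij}$ is distributed as a sum of independent Bernoulli variables,\footnote{For $n=2$ this representation is known, see \cite{KY}.} and for $t>0$
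\begin{equation}\label{cell}
P\Bigl(|x_{ij}-g_{ij}|\ge1+\sqrt{2(g_{ij}+1)t}+t\Bigr)\le2e^{-t}.
\end{equation}
\end{theorem}

So the gravity law holds without any passage to the limit. On average it misplaces at most one of the people working in each district, and its multipliers have a dynamical meaning. If $n\ge2$ and all $W_j\le m$, then with probability $0.999$ all cells are within $O(\sqrt{m\ln n})$ of $g$, uniformly in the costs. The row sums of $g$, however, differ slightly from $L_i$. The next section shows what happens when they are corrected.

\section[Accuracy of the entropic model]{Accuracy of the entropic model\footnote{The closest earlier results are in \cite{GGMC} and \cite{Ba}--\cite{HLP}. They are compared with ours after Example 1 and Theorem \ref{th:4}.}}

Join every two districts $j,l$ by an edge of length
\[
\rho_{jl}=\ln\bigl(1+\min\{\delta_j,\delta_l\}(e^{d_{jl}}-1)\bigr),
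\]
and let $R$ be the diameter of this graph in the shortest path metric.

\begin{theorem}\label{th:2}
{\rm(a)} For all $j$,
\begin{equation}\label{bias}
\frac12\sum_i|\bar x_{ij}-x^*_{ij}|\le(1+\nu)W_j\delta_j,
\qquad\text{and}\qquad
\sum_{i,l}\bar x_{il}\ln\frac{\bar x_{il}}{x^*_{il}}\le\nu .
\end{equation}
In particular,
\begin{equation}\label{total}
|\bar x_{ij}-x^*_{ij}|\le1+\nu,\qquad
\|\bar x-x^*\|_1\le\min\bigl\{4\nu^2,\sqrt{2\nu N}\bigr\}.
\end{equation}
{\rm(b)} In every cell, $\ |\ln(\bar x_{ij}/x^*_{ij})|\le R\,(1+e^R\nu)$.
\end{theorem}

A planner usually needs sums $\langle f,x\rangle=\sum f_{ij}x_{ij}$, such as the flow between two parts of the town or the load of a road under a fixed routing. Since Theorem \ref{th:2} holds for all costs, it controls the fluctuations of these sums too.

\begin{theorem}\label{th:3}
Let $t>0$.

{\rm(a)} Let $0\le f_{ij}\le1$, with $f_{ij}=0$ for $j$ outside a set $J$. Put $\mu=\langle f,x^*\rangle$, $\nu_J=\sum_{j\in J}W_j\delta_j$ and $b=\min\{62\,\nu\nu_J,\ 9\nu+9\sqrt{\nu\mu}\}$. Then
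\[
P\bigl(|\langle f,x\rangle-\mu|\ge b+2\sqrt{\mu t}+t\bigr)\le2e^{-t}.
\]

{\rm(b)} Put $B=\min\{\nu\max_jW_j,\ 2(1+\nu)^3\}^{1/2}$. Then
\[
P\bigl(\|x-x^*\|_2\ge B+(1+4\sqrt t)\sqrt N\bigr)\le2e^{-t}.
\]
\end{theorem}

\textbf{Example 1 (A town without zoning).} Let $n=N$ and $L_i=W_j=1$. Then $\bar x$ is the matrix of marginals of a random permutation with weights $K$, and $x^*$ is the doubly stochastic scaling of $K$. No cell exceeds $1$, so Stirling's formula does not apply.

Let the jobs be at arbitrary points $z_j\in[0,1]^D$, and let $|c_{ij}-c_{il}|\le\beta\|z_j-z_l\|_\infty$ with an integer $\beta\ge1$. Then $d_{jl}\le4\beta\|z_j-z_l\|_\infty$. Cutting the town into $(4\beta)^D$ equal cubes, we get $\nu\le27e(4\beta)^D$ from \eqref{cover}. Thus
\[
\|\bar x-g\|_1=O(\beta^D),\qquad \|\bar x-x^*\|_1=O(\beta^{2D}),
\]
although these matrices have total mass $N$.

Suppose in addition that each cube contains at least $\gamma N(4\beta)^{-D}$ jobs, $\gamma>0$. Passing through adjacent cubes gives $R=O(\beta^{D+1}/N)$. So for $N\ge\beta^{2D+1}$
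\[
\bar x_{ij}=x^*_{ij}\bigl(1+O(\beta^{2D+1}/N)\bigr)
\]
in all cells, including those which are exponentially small in $\beta$. The constants depend only on $D$ and $\gamma$.

\medskip
Concentration of a table with given margins is usually proved by comparison with a table of independent entries. See Barvinok \cite{Ba}, Lyu and Mukherjee \cite{LM} and, for the law \eqref{law}, Duan, Lyu and Powell \cite{DLP}. This method pays for the probability of hitting the margins. Together with van der Waerden's bound for the permanent (cf.\ \cite{ACSS}), it gives the second inequality in \eqref{bias} with $O(n\ln(eN/n))$ in place of $\nu$. The resulting bound on $\|\bar x-x^*\|_1$ grows at least as $\sqrt N$. Expansions to order $1/N$ were obtained by McCullagh \cite{Mc} for the permanent, and by Harchaoui, Liu and Pal \cite{HLP} for linear functions of $\bar x$ with independent random locations and a fixed cost. They are asymptotic and assume moment bounds and a spectral gap. Theorems \ref{th:1}--\ref{th:3} need none of these assumptions.

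\medskip
\textbf{Example 2 (A highway with side districts).} Take positive integers $k,h,m,w$ with $kh\le m$. There are $h$ highway districts $1,\dots,h$. They have $L_1=W_h=m$, and their other margins equal $2m$. There are also $k$ side districts $s$ with $L_s=W_s=w$. Put
\[
K_{ii}=1\ \ (\text{all }i),\qquad K_{i+1,i}=1\ \ (i<h),\qquad K_{sh}=K_{1s}=\frac1{4\sqrt{mw}},
\]
and let all other weights be $\varepsilon>0$. The entropic model overestimates the small flow through every side district, and all these errors add up on the highway.

\begin{theorem}\label{th:4}
In Example 2, for sufficiently small $\varepsilon$, we have $\bar x_{ii}-x^*_{ii}>k/12$ for $i=1,\dots,h$. With probability greater than $1/2$, also $x_{ii}-x^*_{ii}>k/40$ for all these $i$ at once.
\end{theorem}

Three choices of the parameters are of interest.

1. Let $h=1$, $w=m$, $k=n-1\le m$. All margins equal $m$, and one cell has an error of order $n$. So the first bound in \eqref{total} has the right order, and the $O(\sqrt m)$ concentration around $x^*$ does not extend to arbitrary costs when $\sqrt m\ll n\le m$. By Lemma \ref{l:stab} below, $|\bar x_{11}-x^*_{11}|\le\|\bar x-g'\|_1$ for every gravity matrix $g'$. Hence no choice of multipliers improves the order of the total error in \eqref{one}.

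2. Let $w=m$ and $k=h=\lfloor\min\{n/2,\sqrt m\}\rfloor$, where $n\ge2$. Take $\lfloor n/2k\rfloor$ copies of the example, add single districts of size $m$ to make $n$ in all, and join the parts by weights $\varepsilon$. The proof of Theorem \ref{th:4} applies to each copy. Then $N\asymp nm$ and
\[
\|\bar x-x^*\|_1\ge nk/48\asymp\min\{n^2,\sqrt{nN}\}.
\]
Thus the second bound in \eqref{total} has the right order for all $n$ and $m$. In particular, the total systematic error is $O(\sqrt N)$ for all costs and margins exactly when $n^4=O(N)$.

3. Theorem 1 of \cite{GGMC} states, for $n^2\ll N$, that $\|x-x^*\|_2$ is less than $(2\sqrt2+4\sqrt{\ln\sigma^{-1}})\sqrt N$ with probability at least $1-\sigma$. The sketch of proof there uses the multinomial law without the constraints \eqref{A}. Theorem \ref{th:3}(b) proves this bound for the stationary law, up to a constant factor, if $\max_jW_j=O(N/n)$ or $n^3=O(N)$. Under $n^2\ll N$ alone the bound is false. Take $w=1$, $m=kh$ and $\sqrt k\ll h\ll k$. Then $n\sim k$ and $N\sim2kh^2$, so $n^2\ll N\ll n^3$. With probability greater than $1/2$ we have $\|x-x^*\|_2>k\sqrt h/40\gg\sqrt N$.

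\section{Proof of Theorem \ref{th:1}}

For positive vectors put $d(a,a')=\ln\max_p(a'_p/a_p)-\ln\min_p(a'_p/a_p)$. The permanent is written as a function of the columns of a matrix, and $e_p$ are the coordinate vectors.

\begin{lemma}\label{l:key}
Let $M\ge2$ and let $a,a^1,\dots,a^{M-2}\in\mathbb R^M$ be positive vectors. Put $H(y,z)=\per(y,z,a^1,\dots,a^{M-2})$ and
\[
\varepsilon_l=e^{-d(a,a^l)},\qquad w=1+\#\{l:\varepsilon_l=1\},\qquad \kappa=1+\sum_l\varepsilon_l .
\]
Then for all $y,z\ge0$
\[
H(y,z)\,H(a,a)\le\Bigl(1+\min\Bigl\{\frac1w,\frac{27}{\kappa+1}\Bigr\}\Bigr)H(y,a)\,H(z,a).
\]
\end{lemma}

\begin{remark}\rm
With the factor $2$ this is Fenchel's inequality for mixed volumes of boxes \cite[Section 7.4]{Sc}. The factor $1+1/w$ can also be deduced from the Rayleigh inequality for stable polynomials \cite{BBL}. The new part is the term with $\kappa$, which needs no repeated columns.
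\end{remark}

We use two known facts.

\emph{The Heilmann--Lieb theorem} \cite{HL}. Let $G$ be a graph with nonnegative edge weights. For a matching $\mathfrak m$ let $b(\mathfrak m)$ be the product of its weights. The polynomial $\chi_G(z)=\sum_{\mathfrak m}(-1)^{|\mathfrak m|}b(\mathfrak m)z^{|G|-2|\mathfrak m|}$ has only real zeros $z_s$. For a vertex $v$, the zeros of $\chi_{G-v}$ interlace them, so $\chi_{G-v}/\chi_G$ is a convex combination of the functions $1/(z-z_s)$.

\emph{The Brascamp--Lieb inequality} \cite{BL}. If $\lambda$ has density $e^{-V}$ on an interval and $V''>0$, then $\Var\lambda\le E[1/V''(\lambda)]$.

\medskip
\begin{Proof}[Proof of Lemma \ref{l:key}]
By bilinearity it is enough to take $y=e_p$, $z=e_q$ with $p\ne q$. Positive scaling of rows and columns does not change the statement. So let $a=\one$ and $a^l=\one+b^l$, where $0\le b^l_i\le\varepsilon_l^{-1}-1$.

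\emph{Step 1. Matchings.} Let $G$ be the bipartite graph with $M$ rows $i$, $M-2$ columns $l$ and edge weights $b_i^l$. For $\lambda>0$ put
\[
Z_G(\lambda)=\sum_{\mathfrak m}b(\mathfrak m)\lambda^{-|\mathfrak m|},\quad
F=\lambda^{M-2}Z_G,\quad
\phi_v=\frac{Z_{G-v}}{Z_G},\quad
\psi_v=\frac{\phi_v}\lambda .
\]
Since $\chi_G(z)=z^{|G|}Z_G(-z^2)$, we have $F=\prod_s(\lambda+r_s)$ with $r_s\ge0$. Taking the real part of $z\chi_{G-v}/\chi_G$ at $z=\sqrt{-\lambda}$ shows that $\psi_v$ is a convex combination of functions $1/(\lambda+r)$, $r\ge0$. Hence $\psi_v$ is decreasing and log-convex, and $\phi_v$ is nondecreasing and concave. The same holds in all subgraphs.

For two rows $p\neq q$,
\begin{equation}\label{neg}
Z_GZ_{G-p-q}\le Z_{G-p}Z_{G-q}.
\end{equation}
This is the usual switching argument. Let $\mathfrak m$ be any matching and let $\mathfrak m'$ miss $p$ and $q$. The component of $p$ in their union is a path, possibly without edges. It enters rows only by edges of $\mathfrak m'$, so it avoids $q$. Exchanging the two matchings along this path is a weight preserving injection into the pairs counted on the right.

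Expand the permanent in the entries $b_i^l$. A matching with $k$ edges can be completed by ones in $(M-k)!=\int_0^\infty\lambda^{M-k}e^{-\lambda}d\lambda$ ways. This gives the classical formulas (cf.\ \cite{Go})
\begin{gather*}
H(a,a)=\int_0^\infty\lambda^MZ_Ge^{-\lambda}d\lambda,\qquad
H(e_p,a)=\int_0^\infty\lambda^{M-1}Z_{G-p}e^{-\lambda}d\lambda,\\
H(e_p,e_q)=\int_0^\infty\lambda^{M-2}Z_{G-p-q}e^{-\lambda}d\lambda .
\end{gather*}

\emph{Step 2. Reduction to a variance.} Let $I_r=\int_0^\infty\lambda^rFe^{-\lambda}d\lambda$, and let $E_r$ be the expectation for the density $\lambda^rFe^{-\lambda}/I_r$. Then $H(a,a)=I_2$ and $H(e_p,a)=I_1E_1\phi_p$. Apply \eqref{neg}, and then twice Chebyshev's inequality for oppositely monotone functions:
\[
H(e_p,e_q)\le I_1E_1[\phi_p\psi_q]\le I_1\,E_1\phi_p\,E_1\psi_q\le I_1\,E_1\phi_p\,E_1\phi_q\,E_1\lambda^{-1}.
\]
As $E_1\lambda^{-1}=I_0/I_1$, the required inequality holds with the factor $1+\eta$, where
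\[
\eta=\frac{I_0I_2}{I_1^2}-1=\frac{\Var_0\lambda}{(E_0\lambda)^2}.
\]

\emph{Step 3. The bound $\eta\le1/w$.} There are $w-1$ columns with $b^l=0$, so $F=\lambda^{w-1}\tilde F$ with a polynomial $\tilde F$. Integrating the derivative of $\lambda^{r+w}\tilde Fe^{-\lambda}$ gives
\[
(r+w)\,I_r/I_{r+1}=1-E_{r+1}[\tilde F'/\tilde F],\qquad r\ge0.
\]
The function $\tilde F'/\tilde F$ is nonincreasing, and the law of $\lambda$ increases stochastically with $r$. So the left side is nondecreasing in $r$, that is, $I_{r+1}/I_r\le(1+r/w)E_0\lambda$. For $r=1,2$ we obtain
\begin{equation}\label{mom}
\eta\le1/w\le1,\qquad \lambda_0:=E_2\lambda\le3E_0\lambda .
\end{equation}

\emph{Step 4. The curvature of $\ln F$.} Counting uncovered columns gives $F'/F=\sum_l\psi_l$. We first show that
\begin{equation}\label{two}
\sum_l\psi_l(\lambda)\le1\quad\text{and}\quad \phi_l(\lambda)\ge\varepsilon_l\qquad\text{for }\lambda\ge\lambda_0 .
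\end{equation}
Integration by parts gives $E_2[F'/F]=1-2I_1/I_2\le1$. Next, $I_2E_2\phi_l$ is the permanent $H(a,a)$ with the column $a^l$ replaced by $\one\ge\varepsilon_la^l$. Therefore $E_2\phi_l\ge\varepsilon_l$. Jensen's inequality now gives \eqref{two} at $\lambda_0$, and monotonicity gives it for larger $\lambda$.

Put
\[
\Lambda=-\lambda^2(\ln F)''=\sum_l(-\lambda^2\psi_l').
\]
Fix a column $l$, and let $\psi_i^{(l)}$ be the function $\psi_i$ of the graph $G-l$. In that graph every matching leaves three more rows than columns uncovered, and $\lambda^{M-3}Z_{G-l}=F\psi_l$. So $\sum_i\psi_i^{(l)}=3/\lambda+(\ln(F\psi_l))'$. Differentiate and use the log-convexity of $\psi_l$:
\[
\sum_i\bigl(-\psi_i^{(l)}\bigr)'\le(\Lambda+3)/\lambda^2 .
\]
All terms on the left are nonnegative. Splitting matchings according to the partner of $l$ gives $1/\phi_l=1+\sum_ib_i^l\psi_i^{(l)}$. Since $b_i^l\le1/\varepsilon_l$,
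\[
\phi_l'=\phi_l^2\sum_ib_i^l\bigl(-\psi_i^{(l)}\bigr)'\le\frac{\psi_l^2(\Lambda+3)}{\varepsilon_l}.
\]
Hence
\[
-\lambda^2\psi_l'=\phi_l-\lambda\phi_l'\ge\frac{\phi_l}{\varepsilon_l}\bigl(\varepsilon_l-\psi_l(\Lambda+3)\bigr).
\]
Let $\lambda\ge\lambda_0$. The left side is nonnegative and $\phi_l/\varepsilon_l\ge1$, so this factor may be dropped. Summing over $l$ and using \eqref{two}, we find $\Lambda\ge\kappa-1-(\Lambda+3)$. Thus
\[
\Lambda(\lambda)\ge(\kappa-4)/2\qquad\text{for }\lambda\ge\lambda_0 .
\]

\emph{Step 5. Conclusion.} If $\kappa\le4$, then $\eta(\kappa+1)\le5$ by \eqref{mom}. Let $\kappa>4$ and $V=\lambda-\ln F+\ln I_0$. The function $V''=\Lambda/\lambda^2=\sum_s(\lambda+r_s)^{-2}$ decreases, so for all $\lambda>0$
\[
V''(\lambda)\ge\frac{\kappa-4}{2\max\{\lambda,\lambda_0\}^2}.
\]
The Brascamp--Lieb inequality and \eqref{mom} give
\[
(\kappa-4)\Var_0\lambda\le2\bigl(E_0\lambda^2+\lambda_0^2\bigr)\le2(2+9)(E_0\lambda)^2 .
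\]
Therefore $\eta(\kappa+1)\le22+5\eta\le27$.
\end{Proof}

A real polynomial is \emph{stable} if it has no zeros when all its variables lie in the open upper half-plane. A random set $A$ is \emph{strongly Rayleigh} if $E\prod_{p\in A}z_p$ is stable \cite{BBL}. From now on, to a resident working in $j$ we attach the column $a$, indexed by apartments, with $a_p=K_{ij}$ for $p$ in district $i$.

\begin{lemma}\label{l:SR}
The set $A_j$ of apartments occupied by those who work in $j$ is strongly Rayleigh. Each $x_{ij}$ is distributed as a sum of independent Bernoulli variables.
\end{lemma}
\begin{Proof}
Apply to the stable polynomial $z_1\cdots z_N$ the operators $\sum_pa'_p\,\partial/\partial z_p$, where $a'$ runs over the columns of the residents who do not work in $j$. By the Gauss--Lucas theorem, differentiation in a positive direction preserves stability. In the resulting polynomial $Q$, the coefficient of $\prod_{p\in A}z_p$ is the total weight of the placements of these residents onto the complement of $A$. So the generating polynomial of $A_j$ is proportional to $Q(a_1z_1,\dots,a_Nz_N)$, where $a$ is the column of district $j$. It is stable.

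Now put $z_p=z$ in district $i$ and $z_p=1$ elsewhere. Identifying variables and giving them real values preserves stability when the result is nonzero \cite{BBL}. Hence $Ez^{x_{ij}}$ has only real zeros. They are nonpositive, so it factors into Bernoulli generating functions.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{th:1}]
Give the new apartment the number $0$. Fix a resident working in $j$, with column $a\in\mathbb R^{N+1}$. Apply Lemma \ref{l:key} with $M=N+1$ and the columns of the other $N-1$ residents. Here $\kappa=\kappa_j$ and $w\ge W_j$.

The number $h_p=H(e_p,a)$ is the total weight of the placements of all $N$ residents that leave $p$ empty. It does not depend on the chosen resident, and $u_i$ is proportional to the sum of $h_p$ over district $i$. Also $H(a,a)=\sum_qa_qh_q$.

The original town is the enlarged town with apartment $0$ empty. So in the original town our resident lives in $p$ with probability
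\[
\frac{a_pH(e_0,e_p)}{H(e_0,a)}\le(1+\delta_j)\frac{a_ph_p}{\sum_qa_qh_q}.
\]
Summing over district $i$ and multiplying by $W_j$ gives \eqref{dom}. The columns of $\bar x$ and $g$ have equal sums, hence
\[
\frac12\sum_i|\bar x_{ij}-g_{ij}|=\sum_i(\bar x_{ij}-g_{ij})_+\le\delta_jW_j .
\]
This is \eqref{one}. In particular $|\bar x_{ij}-g_{ij}|\le1$. By Lemma \ref{l:SR}, $\Var x_{ij}\le\bar x_{ij}\le g_{ij}+1$, and \eqref{cell} follows from Bernstein's inequality.
\end{Proof}

\section{Proofs of Theorems \ref{th:2}--\ref{th:4}}

We need to know how a gravity matrix responds to a change of its row sums.\footnote{Other stability estimates for the solution of \eqref{EP} can be found in \cite{DLP}. We prove the form which involves $\kappa_j$.}

\begin{lemma}\label{l:stab}
Let $g',g''$ be gravity matrices with the same $K$ and $W$ and with row sums $L',L''$. Then
\[
\sum_i|g'_{ij}-g''_{ij}|\le\frac{W_j}{\kappa_j}\|L'-L''\|_1\le W_j\delta_j\|L'-L''\|_1 .
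\]
\end{lemma}
\begin{Proof}
Let $\pi_l$ and $\tilde\pi_l$ be the $l$-th columns of $g'$ and $g''$ divided by $W_l$. We write $\pi_l[\,\cdot\,]$ for the expectation. With $\xi_i=u''_i/u'_i$ we have $\tilde\pi_l(i)=\pi_l(i)\xi_i/\pi_l[\xi]$.

Fix $j$ and put $t=\pi_j[\xi]$, $I=\{i:\xi_i>t\}$ and $\tau=\frac12\|\tilde\pi_j-\pi_j\|_1$. Then $\pi_j[(\xi-t)_+]=\pi_j[(\xi-t)_-]=t\tau$. For each $l$ there is $\alpha>0$ such that $\alpha\pi_j\le\pi_l\le\alpha e^{d_{jl}}\pi_j$. Therefore
\[
\tilde\pi_l(I)-\pi_l(I)=\frac{\pi_l(I^c)\,\pi_l[(\xi-t)_+]+\pi_l(I)\,\pi_l[(\xi-t)_-]}{\pi_l[\xi]}
\ge\frac{\alpha t\tau}{\alpha e^{d_{jl}}t}=e^{-d_{jl}}\tau .
\]
Multiplying by $W_l$ and summing, we get $\kappa_j\tau\le\sum_{i\in I}(L''_i-L'_i)\le\frac12\|L'-L''\|_1$.
\end{Proof}

\begin{lemma}\label{l:odds}
Put $\Gamma_{ij}=\ln(\bar x_{ij}/K_{ij})$. Then for all $i,i',j,l$
\[
|\Gamma_{ij}-\Gamma_{il}-\Gamma_{i'j}+\Gamma_{i'l}|\le\rho_{jl}.
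\]
\end{lemma}
\begin{Proof}
By symmetry we may assume $j\ne l$ and $\delta_j\le\delta_l$. Take one resident working in $j$ and one working in $l$, with columns $a,a'\in\mathbb R^N$. Form $H$ from the other $N-2$ columns. Then $w\ge W_j$ and $\kappa+1\ge\kappa_j$. Consider the probability vectors
\[
\pi(q)=\frac{a_qH(e_q,a)}{H(a,a)},\qquad \pi^p(q)=\frac{a_qH(e_p,e_q)}{H(e_p,a)} .
\]
By Lemma \ref{l:key}, $\pi^p=(1+\delta_j)\pi-\delta_j\omega^p$ with a probability vector $\omega^p$. Put $\xi_q=a'_q/a_q$ and
\[
\zeta_p=\pi^p[\xi]=H(e_p,a')/H(e_p,a).
\]
For any $p,p'$ we have $\zeta_p-\zeta_{p'}\le\delta_j(\max\xi-\min\xi)$ and $\zeta_{p'}\ge\min\xi$. Hence $\zeta_p/\zeta_{p'}\le e^{\rho_{jl}}$.

The two residents live in $p$ with probabilities $a_pH(e_p,a')/H(a,a')$ and $a'_pH(e_p,a)/H(a,a')$. So $e^{\Gamma_{ij}-\Gamma_{il}}=\zeta_pW_j/W_l$ for $p$ in district $i$, and the lemma follows.
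\end{Proof}

Given a matrix $f$, we mark by the index $\theta$ the quantities which correspond to the weights $K_{ij}e^{\theta f_{ij}}$. The solution of \eqref{EP} for these weights is denoted by $x^\theta$.

\medskip
\begin{Proof}[Proof of Theorem \ref{th:2}]
(a) By \eqref{one}, the row sums $L'$ of $g$ satisfy $\|L'-L\|_1\le2\nu$. Lemma \ref{l:stab} for $g$ and $x^*$, together with \eqref{one}, gives the first inequality in \eqref{bias}.

The matrix $\ln(x^*_{ij}/g_{ij})$ is a sum of a function of $i$ and a function of $j$. Since $\bar x$ and $x^*$ have the same margins, $\sum\bar x\ln(x^*/g)=\sum x^*\ln(x^*/g)$. This is nonnegative because $x^*$ and $g$ have the same total mass. By \eqref{dom},
\[
\sum\bar x\ln\frac{\bar x}{x^*}\le\sum\bar x\ln\frac{\bar x}{g}\le\sum_jW_j\ln(1+\delta_j)\le\nu .
\]
Finally, \eqref{total} follows from \eqref{bias}, $\nu\ge1$ and Pinsker's inequality.

(b) The differences in Lemma \ref{l:odds} add along a chain of districts, so none of them exceeds $R$. Put
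\[
f_{ij}=\Gamma_{ij}-\Gamma_{i1}-\min_{i'}(\Gamma_{i'j}-\Gamma_{i'1})\in[0,R].
\]
Then $x^0=x^*$. Also $x^1=\bar x$, since $\bar x$ is a scaling of $(K_{ij}e^{f_{ij}})$ with the right margins. For $0\le\theta\le1$ we have $d^\theta_{jl}\le d_{jl}+R$, so $\nu^\theta\le e^R\nu$.

The form $\sum x^\theta_{ij}(\alpha_i+\beta_j)^2$ vanishes only for $\alpha=-\beta=\mathrm{const}$. This has two consequences. First, $x^\theta$ is smooth in $\theta$ by the implicit function theorem. Its derivative has zero margins and equals $x^\theta_{ij}\tilde f_{ij}$, where $\tilde f_{ij}=f_{ij}+\alpha_i+\beta_j$ for some $\alpha,\beta$. Second, for any $i,i'$ there is a matrix $y$ with row sums $e_i-e_{i'}$ and zero column sums such that $y/x^\theta$ is a row function plus a column function.

Such a $y$ is the derivative of a curve of gravity matrices through $x^\theta$. So $\|y\|_1\le2\nu^\theta$ by Lemma \ref{l:stab}. Because $x^\theta\tilde f$ has zero margins,
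\[
0=\langle\tilde f,y\rangle=\langle f,y\rangle+\alpha_i-\alpha_{i'},\qquad\text{so}\qquad|\alpha_i-\alpha_{i'}|\le\tfrac12R\|y\|_1\le R\nu^\theta .
\]
Thus each column of $\tilde f$ has oscillation at most $R(1+\nu^\theta)$, and its weighted mean is zero. Hence $|\frac{d}{d\theta}\ln x^\theta_{ij}|\le R(1+e^R\nu)$. Integrate over $[0,1]$.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{th:3}]
(a) Let $f\ne0$ and $|\theta|\le1$. Then $d^\theta_{jl}\le d_{jl}+2$, so $\delta_j^\theta\le e^2\delta_j$. Put $\mu^\theta=\langle f,x^\theta\rangle$. The function $(s-s')\ln(s/s')$ is nonnegative, convex and homogeneous of degree one. Since $x^\theta$ and $x^*$ have equal margins,
\[
\theta(\mu^\theta-\mu)=\sum(x^\theta-x^*)\ln\frac{x^\theta}{x^*}\ge\sum f\,(x^\theta-x^*)\ln\frac{x^\theta}{x^*}\ge(\mu^\theta-\mu)\ln\frac{\mu^\theta}\mu .
\]
Hence $|\ln(\mu^\theta/\mu)|\le|\theta|$.

Apply \eqref{bias} to the new weights. Its first inequality gives
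\[
|\langle f,\bar x^\theta\rangle-\mu^\theta|\le(1+e^2\nu)e^2\nu_J\le62\nu\nu_J .
\]
Its second inequality and $s\ln(s/s')-s+s'\ge(\sqrt s-\sqrt{s'})^2$ give $\sum(\sqrt{\bar x^\theta}-\sqrt{x^\theta})^2\le e^2\nu$. By the triangle inequality, $|\langle f,\bar x^\theta\rangle^{1/2}-(\mu^\theta)^{1/2}|\le e\sqrt\nu$. Therefore also
\[
|\langle f,\bar x^\theta\rangle-\mu^\theta|\le e^2\nu+2e^{3/2}\sqrt{\nu\mu}\le9\nu+9\sqrt{\nu\mu}.
\]
Now $\frac d{d\theta}\ln Ee^{\theta\langle f,x\rangle}=\langle f,\bar x^\theta\rangle$. Integrating,
\[
\ln Ee^{\theta(\langle f,x\rangle-\mu)}\le b|\theta|+\mu(e^{|\theta|}-1-|\theta|)\le b|\theta|+\mu\theta^2 .
\]
It remains to use Markov's inequality with $\theta=\pm\min\{1,\sqrt{t/\mu}\}$.

(b) Let $T_j=\frac12\sum_i|\bar x_{ij}-x^*_{ij}|$. The columns of $\bar x-x^*$ have zero sums, so $\|\bar x-x^*\|_2^2\le2\sum_jT_j^2$. By \eqref{bias} this is at most $2(1+\nu)^2\nu$. By Pinsker's inequality in each column it is also at most $\nu\max_jW_j$. Thus $\|\bar x-x^*\|_2\le B$.

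For the fluctuations we use the theorem of Pemantle and Peres \cite{PP}. If $A$ is a strongly Rayleigh set of fixed size $k$ and $U$ is $1$-Lipschitz in the Hamming distance, then $P(U(A)-EU(A)\ge s)\le e^{-s^2/(8k)}$ for $s>0$.

By Lemma \ref{l:SR} it applies to $U_j=(\sum_i(x_{ij}-\bar x_{ij})^2)^{1/2}$ as a function of $A_j$. The same lemma gives $EU_j^2\le W_j$. So $Y_j=(U_j/\sqrt{W_j}-1)_+$ satisfies $P(Y_j>s)\le e^{-s^2/8}$, and hence $Ee^{Y_j^2/16}\le2$. By convexity,
\[
E\exp\Bigl(\frac1{16N}\sum_jW_jY_j^2\Bigr)\le2 .
\]
Since $\|x-\bar x\|_2\le\sqrt N+(\sum_jW_jY_j^2)^{1/2}$, Markov's inequality finishes the proof.
\end{Proof}

\begin{Proof}[Proof of Theorem \ref{th:4}]
First let $\varepsilon=0$, that is, forbid the remaining cells. A matrix \eqref{A} is then determined by the numbers $y_s=x_{sh}=x_{1s}$. With $Y=\sum_sy_s$,
\[
x_{ss}=w-y_s,\qquad x_{ii}=m-Y\ \ (i\le h),\qquad x_{i+1,i}=m+Y\ \ (i<h).
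\]
By \eqref{law},
\[
\frac{P(y+e_s)}{P(y)}=\frac{w-y_s}{16mw\,(y_s+1)^2}\cdot\frac{(m-Y)^h}{(m+Y+1)^{h-1}}\le\frac1{16(y_s+1)^2}.
\]
Multiplying by $(y_s+1)^2P(y)$ and summing, we get $Ey_s\le Ey_s^2\le1/16$. So $EY\le k/16$ and $P(Y\le k/8)>1/2$.

The solution of \eqref{EP} is unique and lies in the relative interior of the feasible set. By symmetry all $y_s$ equal one number $y^*$. With $Y^*=ky^*$, the optimality condition reads
\[
(y^*)^2=\frac1{16}\Bigl(1-\frac{y^*}w\Bigr)\Bigl(1-\frac{Y^*}m\Bigr)^h\Bigl(1+\frac{Y^*}m\Bigr)^{1-h}.
\]
Hence $y^*\le1/4$. The last two factors together are at least $(1-Y^*/m)^{2h}\ge1-2hY^*/m\ge1/2$. So $(y^*)^2\ge3/128$ and $Y^*>0.15k$. Since $x_{ii}-x^*_{ii}=Y^*-Y$ on the highway, both claims hold for $\varepsilon=0$.

As $\varepsilon\to0$, the law \eqref{law} converges to the law just considered. The mass of $x^*$ on the forbidden cells tends to zero, because their costs tend to infinity while the optimal value stays bounded. Every limit point of $x^*$ then solves the restricted problem, so $x^*$ converges too. All the inequalities are strict, and they persist for small $\varepsilon>0$.
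\end{Proof}

\begin{remark}\rm
All the results concern the stationary law with costs that do not depend on the flows. They do not estimate the time needed to reach this law. The numerical constants are not optimized, and Theorem \ref{th:2}(b) is not claimed to be sharp.
\end{remark}

\begin{thebibliography}{99}
\bibitem{GN} E.\,V. Gasnikova, T.\,A. Nagapetyan. About new dynamical interpretations of entropic model of correspondence matrix calculation and Nash--Wardrop's equilibrium in Beckmann's traffic flow distribution model. arXiv:1112.1628.
\bibitem{Wi} A.\,G. Wilson. A statistical theory of spatial distribution models. Transportation Research 1 (1967), 253--269.
\bibitem{GGMC} A. Gasnikov, E. Gasnikova, M. Mendel, K. Chepurchenko. Evolutionary interpretations of entropy model for correspondence matrix calculation. arXiv:1508.01077.
\bibitem{Ha} W.\,G. Hansen. How accessibility shapes land use. J. Amer. Inst. Planners 25 (1959), 73--76.
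\bibitem{Wl} S. Willerton. Spread: a measure of the size of metric spaces. Internat. J. Comput. Geom. Appl. 25 (2015), 207--225.
\bibitem{KY} S.\,G. Kou, Z. Ying. Asymptotics for a $2\times2$ table with fixed margins. Statistica Sinica 6 (1996), 809--829.
\bibitem{Ba} A. Barvinok. What does a random contingency table look like? arXiv:0806.3910.
\bibitem{LM} H. Lyu, S. Mukherjee. Large random matrices with given margins. arXiv:2407.14942.
\bibitem{DLP} D. Duan, H. Lyu, W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
\bibitem{ACSS} N. Anari, M. Charikar, K. Shiragur, A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425.
\bibitem{Mc} P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
\bibitem{HLP} Z. Harchaoui, L. Liu, S. Pal. Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
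\bibitem{Sc} R. Schneider. Convex Bodies: The Brunn--Minkowski Theory. 2nd ed. Cambridge University Press, 2014.
\bibitem{BBL} J. Borcea, P. Br\"and\'en, T.\,M. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. 22 (2009), 521--567.
\bibitem{HL} O.\,J. Heilmann, E.\,H. Lieb. Theory of monomer-dimer systems. Comm. Math. Phys. 25 (1972), 190--232.
\bibitem{BL} H.\,J. Brascamp, E.\,H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22 (1976), 366--389.
\bibitem{Go} C.\,D. Godsil. Hermite polynomials and a duality relation for matchings polynomials. Combinatorica 1 (1981), 257--262.
\bibitem{PP} R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. Combin. Probab. Comput. 23 (2014), 140--160.
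\end{thebibliography}

\end{document}
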